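# A LEAVE-ONE-OUT PROOF OF ASYMPTOTIC NORMALITY FOR THE FIRST PROJECTIVE DIRECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first projective direction is the linear index of the covariates that best predicts a response, whether or not a single index model (SIM) holds. Akritas (2016) stated two limit theorems for its trimmed semiparametric least squares estimator. This paper shows that their hypotheses contradict each other, so that as printed they hold vacuously. It then gives a short proof under hypotheses that can be met, which are partly weaker and partly stronger than the original ones. These require moments of all orders, smooth index densities and conditional moments, a unique nondegenerate minimum, a smooth compactly supported kernel, a bandwidth $n^{-1/3+\epsilon}\le h\le n^{-\epsilon}$, and trimming that removes little mass and avoids sparse kernel windows. Under them, the first theorem holds. The second holds under the SIM but must be corrected outside it: if $nh^8\to0$, estimating the link contributes nothing to the limit law.

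*Key words and phrases.* Index models, misspecification, semiparametric least squares, leave-one-out stability.

## 1. Introduction

Let $Y$ be a response and $X\in\mathbb R^d$ a covariate vector. For $t$ in a compact set $\Theta\subset\mathbb R^{d-1}$, write $b_t=(1,t^T)^T$ and

$$U_t=b_t^TX,\qquad g(u|t)=E(Y\mid U_t=u),\qquad e(t)=Y-g(U_t|t).$$

The *first projective direction* is $b_\theta$, where $\theta$ minimizes $M(t)=Ee(t)^2$. The SIM is the special case $E(Y|X)=g(U_\theta|\theta)$.

Semiparametric least squares (SLS) estimates $\theta$ by putting a kernel estimator in place of $g$. Under the SIM its theory goes back to Ichimura (1993) and Härdle, Hall and Ichimura (1993), who compare the criterion with the one that uses the true link; see also Hristache, Li and Patilea (2016). Without the SIM, Hall (1989) obtained $\sqrt n$-consistency, and Ichimura and Lee (2010, 2018) treated SLS within a general theory of misspecified M-estimation. Akritas (2016) let the trimming region expand in order to estimate the untrimmed $\theta$. His Theorem 3.1 gives asymptotic normality about a random center, and his Theorem 3.2 gives an expansion about $\theta$. The proofs use bracketing entropy, almost sure representations and a separate analysis of eight double sums.

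Those two theorems follow in a few lines from the inconsistency of their hypotheses (Proposition 2.1). Since this says nothing about any data, the aim here is a simple proof under hypotheses that can hold. Ours assume all moments, smoothness, identification, a compactly supported kernel, and polynomial rates for the bandwidth and the trimming. They are not a subset of the original hypotheses; Remark 3.1 lists the differences. Under them we prove the conclusions of Theorem 3.1 and of the SIM part of Theorem 3.2. The four additional terms in the general part of Theorem 3.2 should be absent, and Example 3.1 shows that they need not cancel.

The proof rests on the identity

$$E\{e(t)\psi(U_t,t)\}=0\qquad\text{for every }t,\tag{1.1}$$

which needs no model. We apply it *before* differentiating in $t$. This shows that deleting one observation barely changes the gradient of the difference between the SLS criterion and the criterion with known link. Burkholder's inequality then controls that gradient as a whole. No function class, U-process bound or formula for the derivative of the link estimator is needed, and the Nadaraya–Watson and local linear estimators are handled together.

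**Remark 1.1.** Several ideas are borrowed. That a function concentrated out of the criterion needs no variance adjustment is a principle of Newey (1994), and no priority is claimed for that conclusion. Lemma B.1(c) is a moment form of the Efron–Stein (1981) inequality, of the kind in Boucheron et al. (2005). Chen, Syrgkanis and Austern (2022) use leave-one-out stability in place of Donsker conditions. Xu et al. (2026) track the effect of one observation on the other fitted links, for a likelihood criterion under the SIM. The notation $\prec$ is adapted from Erdős, Knowles and Yau (2013).

Section 2 defines the estimator and examines the original hypotheses. Section 3 states the results, and Sections 4 and 5 prove them. Appendix A lists the assumptions, and Appendix B contains two lemmas.

## 2. The estimator

### 2.1. Trimmed SLS

Let $\xi_i=(X_i,Y_i)$, $1\le i\le n$, be independent with the law $P$ of $(X,Y)$, and let $f_t$ be the density of $U_t$. Let $\hat g(u|t)$ be the Nadaraya–Watson or local linear estimator based on all $n$ observations, with kernel $K$ and bandwidth $h$. For a nonrandom set $\mathcal A_n$, put $\tau_i=I(X_i\in\mathcal A_n)$ and

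$$S_n(t)=\sum_{i=1}^n\tau_i\{Y_i-\hat g(b_t^TX_i|t)\}^2,\qquad S_n^0(t)=\sum_{i=1}^n\tau_ie_i(t)^2 .$$

The estimator $\hat\theta$ minimizes $S_n$ over $\Theta$. Write $\nabla$ for the total derivative in $t$, with the observations held fixed. Let $\hat\theta^0$ be any consistent solution of $\nabla S_n^0=0$. By (4.5) below, the minimizer of $S_n^0$ qualifies, and every solution qualifies if $\theta$ is the only zero of $\nabla M$.

The random center $\theta_1(\hat g)$ of Akritas (2016) is defined after modifying $\hat g$ in the tails, in an unspecified way that makes it uniformly consistent. We fix such a modification. Take a smooth $\chi_*:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. With $\epsilon$ as in Assumption H4, set

$$\chi(u,t)=\chi_*\big(n^{1-\epsilon}hf_t(u)\big),\qquad \tilde g=g+\chi\,(\hat g-g).$$

By H4, $\tilde g=\hat g$ at every untrimmed point. The center $\tilde\theta=\theta_1(\tilde g)$ is a minimizer over $\Theta$ of $\int\{y-\tilde g(b_t^Tx|t)\}^2\,dP(x,y)$.

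### 2.2. The original hypotheses

Akritas (2016) takes

$$\mathcal A_n=\{x:\sup_t|b_t^Tx|\le c_n\},\qquad \delta_n=\inf_{|u|\le c_n,\,t}f_t(u)>0.\tag{2.1}$$

Both of his theorems assume his condition (2.8) and his Assumptions A3(a) and A4. These include, respectively,

$$\delta_n^{-2}h\to0,\qquad \delta_n^{-2}h^{-3/2}(\log n/n)^{1/2}\to0,\tag{2.2}$$

$$|f_t'|\le C,\qquad\text{and}\qquad n^{s/2}P(X\notin\mathcal A_n)\to0\ \text{ for some }s>1.\tag{2.3}$$

**Proposition 2.1.** *Conditions (2.1)–(2.3) cannot hold together. Hence Theorems 3.1 and 3.2 of Akritas (2016), as printed, are vacuously true.*

**Proof.** Multiply the $3/2$ power of the first quantity in (2.2) by the second. This gives $\delta_n^{-5}n^{-1/2}\to0$, so $n^{1/10}\delta_n\to\infty$. Since $f_t(c_n)\ge\delta_n$ and $|f_t'|\le C$,

$$P(X\notin\mathcal A_n)\ge\int_{c_n}^\infty f_t(u)\,du\ge\frac{\delta_n^2}{2C}.$$

Thus $n^{1/5}P(X\notin\mathcal A_n)\to\infty$, contrary to (2.3). □

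## 3. The main results

Let $m(\xi,t)=e(t)\nabla g(U_t|t)$, and put

$$Q=E\nabla m(\xi,\theta)=-\tfrac12\nabla^2M(\theta),\qquad \Omega=E\,m(\xi,\theta)m(\xi,\theta)^T,\qquad \Sigma=Q^{-1}\Omega Q^{-1}.$$

Neither theorem below assumes the SIM, and both cover either link estimator.

**Theorem 3.1.** *Under Assumptions H1–H4 of Appendix A,*

$$\sqrt n\big[(\hat\theta-\tilde\theta)-(\hat\theta^0-\theta)\big]=o_P(1)\qquad\text{and}\qquad\sqrt n(\hat\theta-\tilde\theta)\xrightarrow{d}N(0,\Sigma).$$

**Theorem 3.2.** *Under Assumptions H1–H4, if also $nh^8\to0$, then*

$$\sqrt n(\hat\theta-\theta)=\sqrt n(\hat\theta^0-\theta)+o_P(1)\xrightarrow{d}N(0,\Sigma).$$

**Remark 3.1.** Proposition 2.1 forces a change of hypotheses. Ours are weaker than the original ones in the following respects.

- The density at retained points need only be at least $n^\epsilon/(nh)$, whereas (2.2) makes it much larger than $n^{-1/10}$.
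- The link may be unbounded, and $\hat g$ need not belong to a smoothness class.
- The condition $nh^4\to0$ in the second theorem is relaxed to $nh^8\to0$.

They are stronger in the following respects.

- All moments are assumed, rather than some moment of order above two, and $K$ has compact support.
- Smoothness is imposed on $\log f_t(u)$, $g(u|t)$ and $E(Y^2|U_t=u)$, jointly in $(u,t)$.
- The bandwidth bounds have polynomial margins. They still cover every $h=n^{-a}$ compatible with (2.2), namely $0<a<1/3$.
- The trimmed mass must also be at most $n^{-\epsilon}h^2$. This follows from (2.3) when $nh^4\ge1$ or $s\ge4/3$.

We do not claim that these strengthenings are necessary, and we prove no nonvacuous version without them.

The assumptions are easy to meet. Let $X\sim N(0,I_d)$, and let $Y$ be a polynomial in $X$ plus independent normal noise. Then H1 holds, because the conditional moments of $Y$ given $U_t=u$ are polynomials in $u$ with smooth coefficients. For $\mathcal A_n=\{|x|^2\le\frac43\log n\}$, the index densities at retained points are at least $n^{-2/3}/C$, and the trimmed mass is $n^{-2/3+o(1)}$. So H4 holds for every $h=n^{-a}$ with $0<a<1/3$. The next example also verifies H2 and uses the original region (2.1).

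**Example 3.1.** In this example only, $X_1,X_2$ denote the coordinates of $X$. Let $Y=2X_1+X_1X_2+\varepsilon$, with $X_1,X_2,\varepsilon$ independent standard normal, and let $\Theta=[-\frac14,\frac14]$. With $\sigma^2=1+t^2$ and $s=t^2/\sigma^2$,

$$g(u|t)=\frac{2u}{\sigma^2}+\frac{t}{\sigma^2}\Big(\frac{u^2}{\sigma^2}-1\Big),\qquad M(t)=2+2s+2s^2 .$$

Hence $\theta=0$, $Q=-2$ and H2 holds. Take $c_n^2=\frac43\log n$ in (2.1) and $h=n^{-0.3}$. Then $\delta_n\ge n^{-2/3}/C$ and $P(X\notin\mathcal A_n)=O(n^{-32/51})$. So H4 holds with $\epsilon=0.01$, and $nh^4\to0$.

At $\theta$ we have $U=X_1$, $e=X_1X_2+\varepsilon$, $\nabla g=2X_2+U^2-1$ and $E(X_2e|U)=U$. The expansion in Theorem 3.2 of Akritas (2016) adds to $\sqrt n(\hat\theta^0-\theta)$ four terms of the form $Q^{-1}n^{-1/2}\sum_je_j\psi_j$. Their factors $\psi$ are, in order,

$$E(\nabla g|U)=U^2-1,\qquad \nabla g-g'\{X_2-E(X_2|U)\}=U^2-1,$$

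$$\frac{f'}{f}E(X_2e|U)=-U^2,\qquad \frac{\{fE(X_2e|U)\}'}{f}=1-U^2 .$$

These factors sum to $-1$. The four terms therefore total $\frac12n^{-1/2}\sum_je_j$, which tends to $N(0,\frac12)$. By Theorem 3.2 above their total would have to be $o_P(1)$, so the printed expansion fails here. The discrepancy appears to enter in relation (5.14) of that paper, which contains only one of the two first-order projections of a double sum.

## 4. Proof of Theorem 3.1

Throughout, $n$ is large and $C$ is a generic constant. Call a family $\zeta$ of random variables *tame* if $\|\zeta\|_p=O(n^\eta)$ for all $p<\infty$ and $\eta>0$, uniformly in any other indices. Write $V\prec W$ if $|V|\le\zeta W$ with $\zeta$ tame.

Polynomials in $|\xi_i|$ are tame. So are products and conditional expectations of tame variables. So are maxima of $n^C$ of them, since a maximum costs a factor $n^{C/p}$ in $L^p$ and $p$ is arbitrary. Bounds in $\prec$ may therefore be multiplied, and summed over $i\le n$.

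Both link estimators are fixed functions of local sums. Put

$$N=nhf_t(u),\qquad D=\{(u,t):N\ge n^\epsilon/2\},\qquad \lambda=\max(N,n^\epsilon/2)^{-1/2}.$$

Let $\rho(z)=1$ for Nadaraya–Watson and $\rho(z)=(1,z)^T$ for local linear estimation. With $z=(b_t^TX-u)/h$, define

$$\kappa(\xi;u,t)=\frac{K(z)}N\big(\rho(z)\rho(z)^T,\ \rho(z)Y\big),\qquad \hat v=\sum_{j=1}^n\kappa(\xi_j;u,t),\qquad v=E\hat v .$$

If $\hat v=(G,r)$, then $\hat g=(G^{-1}r)_1$. Let

$$\Phi(G,r)=\omega(G)(G^{-1}r)_1,\qquad \beta=\chi\,\{\Phi(v)-g\}.$$

Here $\omega$ is smooth, has compact support in the invertible matrices, and equals $1$ near $G_0=\int K\rho\rho^T$. By Lemma B.2(e), $\hat g=\Phi(\hat v)$ on $D$ with probability tending to one. We may thus replace $\hat g$ by $\Phi(\hat v)$.

Let $\xi_0$ be one more independent observation, and let $E_i$ denote expectation given $\xi_i$. A subscript $i\ge0$ denotes evaluation at $u=U_i=b_t^TX_i$. Put

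$$L_i(w)=\big[e_i-\chi_i\{\Phi(w)-g_i\}\big]^2-e_i^2,$$

$$R_n=\frac1n\sum_{i=1}^n\tau_iL_i(\hat v_i),\qquad R_n^*=E\{L_0(\hat v_0)\mid\xi_1,\dots,\xi_n\},\qquad Z_n=\frac{S_n^0}n-M .$$

Then $\hat\theta$ minimizes $M+Z_n+R_n$, and $\tilde\theta$ minimizes $M+R_n^*$. By (1.1), $B_n:=EL_0(v_0)$ equals $E\beta_0^2$. So Lemma B.2(d) gives

$$\sup_t|\nabla B_n|=O(h^4),\qquad\sup_t|\nabla^2B_n|=O(h^3).\tag{4.1}$$

Sections 4.1 and 4.2 show that, for $R=R_n$ and for $R=R_n^*$,

$$\nabla R-E\nabla R\prec n^{-(1+\epsilon)/2},\tag{4.2}$$

$$E\nabla R-\nabla B_n\prec n^{-(1+\epsilon)/2}.\tag{4.3}$$

We have $K\in C^2$, $h\ge1/n$, and $f_t\ge1/n$ on $D$. Hence the first two $t$-derivatives of $L_i(\hat v_i)$ are bounded, uniformly in $t$, by $n^C\max_{0\le j\le n}(1+|\xi_j|)^C$. Such crude bounds justify every interchange of $\nabla$ and expectation below. With Lemma B.1(b) they also give

$$\sup_t|\nabla R-\nabla B_n|=o_P(n^{-1/2}).\tag{4.4}$$

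The rest is parametric. Lemma B.1(c) with $w=1$ controls the centered averages in $Z_n$, part (a) controls the trimmed mass, and part (b) gives uniformity. With $\bar m=n^{-1}\sum_im(\xi_i,\theta)$, this yields

$$\sup_t|\nabla^kZ_n|\prec n^{-1/2}\quad(k=0,1,2),\qquad \nabla Z_n(\theta)=-2\bar m+o_P(n^{-1/2}).\tag{4.5}$$

By Lemma B.2(e), $R_n$ and $R_n^*$ tend to zero uniformly in probability. So $\hat\theta$ and $\tilde\theta$ are consistent by H2, and they are interior points with probability tending to one. Their first-order conditions, and that of $\hat\theta^0$, read

$$\begin{aligned}
\nabla(M+B_n)(\hat\theta)+\nabla Z_n(\hat\theta)&=o_P(n^{-1/2}),\\
\nabla(M+B_n)(\tilde\theta)&=o_P(n^{-1/2}),\\
\nabla M(\hat\theta^0)+\nabla Z_n(\hat\theta^0)&=0 .
\end{aligned}\tag{4.6}$$

Since $\nabla^2M(\theta)$ is invertible, (4.1) and (4.5) place all three points within $o_P(n^{-\epsilon})$ of $\theta$. By (4.5), both $\nabla Z_n$ terms in (4.6) then equal $-2\bar m+o_P(n^{-1/2})$.

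Subtract the second line of (4.6) from the first, and subtract $\nabla M(\theta)=0$ from the third. In shrinking neighborhoods of $\theta$, the Hessians of $M+B_n$ and of $M$ both tend to $-2Q$. Hence

$$\hat\theta-\tilde\theta=-Q^{-1}\bar m+o_P(n^{-1/2}),\qquad\hat\theta^0-\theta=-Q^{-1}\bar m+o_P(n^{-1/2}).$$

As $Em(\xi,\theta)=-\frac12\nabla M(\theta)=0$, the central limit theorem completes the proof. □

### 4.1. Proof of relation (4.2)

Write

$$\kappa_{ij}=\kappa(\xi_j;U_i,t),\qquad\Delta_i=\hat v_i-v_i,\qquad I_{ij}=I\{(U_i,t)\in D,\ |U_i-U_j|\le h\}.$$

Off the event $(U_i,t)\in D$, the function $L_i$ and its derivatives vanish. There we read $\kappa_{ij}$, $v_i$, $\Delta_i$ and their gradients as zero.

For $a\in\{h,1\}$, let $[V]_a=|V|+a|\nabla V|$, so that $[VW]_a\le[V]_a[W]_a$. By H1, each partial derivative $L_i^{(\alpha)}$ in $w$ satisfies

$$[L_i^{(\alpha)}(w)]_a\le C_\alpha(1+|\xi_i|+[w]_a)^C.\tag{4.7}$$

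Lemma B.2(c) and (d) provide

$$[\kappa_{ij}]_h\prec\lambda_i^2I_{ij},\qquad[\Delta_i]_h\prec\lambda_i,\qquad[v_i]_1\prec1,\qquad[\beta_i]_1\prec h^2.\tag{4.8}$$

Delete observation $j$ from $nR_n$, keeping all normalizations. The change is

$$\tau_jL_j(\hat v_j)+\sum_{i\ne j}\tau_i\{L_i(\hat v_i)-L_i(\hat v_i-\kappa_{ij})\}.\tag{4.9}$$

Since $L_j(v_j)=\beta_j^2-2e_j\beta_j$, the first term has $[\,\cdot\,]_h\prec\lambda_j+h^2$.

Taylor's formula, with (4.7) and (4.8), shows that the difference in braces equals

$$a_{ij}=L_i'(v_i)\kappa_{ij}=-2(e_i-\beta_i)\,\chi_i\Phi'(v_i)\kappa_{ij}$$

up to an error with $[\,\cdot\,]_h\prec\lambda_j^3I_{ij}$. Here we used that $\lambda_i\asymp\lambda_j$ when $I_{ij}=1$. Lemma B.2(a) and (b) give $\sum_{i\ne j}\lambda_j^2I_{ij}\prec1$, so these errors total $\prec\lambda_j$. Also $[a_{ij}]_h\prec\lambda_j^2I_{ij}$. Lemma B.2(b) therefore lets us replace $\sum_{i\ne j}\tau_ia_{ij}$ by $(n-1)E_j(\tau_0a_{0j})$, with another error $\prec\lambda_j$ in $[\,\cdot\,]_h$.

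Given $\xi_j$, the factor $\chi_0\Phi'(v_0)\kappa_{0j}$ is a function of $(U_0,t)$. So (1.1) gives, identically in $t$,

$$E_ja_{0j}=2E_j\{\beta_0\,\chi_0\Phi'(v_0)\kappa_{0j}\}.$$

Differentiate this identity and use Lemmas B.1(a) and B.2(a). We obtain

$$[nE_ja_{0j}]_h\prec h^2.\tag{4.10}$$

For the trimmed part, Lemma B.1(a) gives

$$[nE_j\{(1-\tau_0)a_{0j}\}]_h\prec q_j+n^{-1},\qquad q_j=n\lambda_j^2E_j\{(1-\tau_0)I_{0j}\}.$$

By Lemma B.2(a), $q_j\le C$. Conditioning on $\xi_0$ instead shows that $Eq_j\le C\pi_n$, with $\pi_n$ as in H4.

Altogether, (4.9) has $[\,\cdot\,]_h\prec w(\xi_j):=\lambda_j+h^2+q_j$. The function $w$ is bounded, and $Ew^2\prec(nh)^{-1}+h^4+\pi_n$. Apply Lemma B.1(c) to the coordinates of $nh\nabla R_n$. This gives

$$\nabla R_n-E\nabla R_n\prec n^{-1/2}\Big(\frac1{nh^3}+h^2+\frac{\pi_n}{h^2}\Big)^{1/2}\le Cn^{-(1+\epsilon)/2}.$$

For $nR_n^*$, the change on deleting observation $j$ is

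$$nE\{L_0(\hat v_0)-L_0(\hat v_0-\kappa_{0j})\mid\xi_1,\dots,\xi_n\}.$$

The same Taylor formula and Lemma B.1(a) show that this is $nE_ja_{0j}$ up to an error with $[\,\cdot\,]_h\prec\lambda_j$. By (4.10), Lemma B.1(c) applies with $w=\lambda_j+h^2$. □

### 4.2. Proof of relation (4.3)

We show that, for $i=0,1$,

$$\nabla\{E_iL_i(\hat v_i)-L_i(v_i)\}\prec\lambda_i^2.\tag{4.11}$$

This suffices. Take expectations in (4.11), with the factor $\tau_1$ when $i=1$, and use Lemmas B.1(a) and B.2(a). Removing $\tau_1$ from $E\tau_1\nabla L_1(v_1)$ costs $\prec\pi_n$. Thus $E\nabla R-\nabla B_n\prec(nh)^{-1}+\pi_n$, which implies (4.3).

Fix an integer $k\ge2+1/\epsilon$, and expand $L_i(v_i+\Delta_i)$ in powers of $\Delta_i$ of degree below $k$. By (4.7) and (4.8), the remainder has gradient $\prec\lambda_i^k/h\le\lambda_i^2$, and the coefficients have $[\,\cdot\,]_1\prec1$. It remains to prove $[E_i\Delta_i^\alpha]_1\prec\lambda_i^2$ for the nonconstant monomials that occur. As $L_i(G,r)$ is quadratic in $r$, each of them involves at most two entries of $r$.

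Let $j\ne i$, and take a product of $l$ entries of $\kappa_{ij}$ containing $\nu\le2$ factors $Y_j$. Its expectation given $\xi_i$ is, for some integer $p\ge0$,

$$\frac{N^{1-l}}n\int K(z)^lz^p\,\frac{f_t(u+hz)}{f_t(u)}\,E(Y^\nu\mid U_t=u+hz)\,dz\qquad\text{at }u=U_i .$$

Differentiating this expression costs no factor $1/h$. By H1 and (B.1) below, it has $[\,\cdot\,]_1\prec\lambda_i^{2l}/(n\lambda_i^2)$. Since $n\lambda_i^2\ge1$, the joint cumulants of order $l$ obey the same bound.

Cumulants add over independent summands. So the conditional cumulants of $\Delta_i$ of order $l\ge2$ have $[\,\cdot\,]_1\prec\lambda_i^{2l-2}\le\lambda_i^2$. The conditional mean is $0$ for $i=0$ and $\kappa_{11}-v_1/n$ for $i=1$. It too has $[\,\cdot\,]_1\prec\lambda_i^2$, because $z=0$ in $\kappa_{11}$ for every $t$. Moments are polynomials in cumulants with no constant term, and (4.11) follows. □

## 5. Proof of Theorem 3.2

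By (4.1) and the second line of (4.6), $\nabla M(\tilde\theta)=O(h^4)+o_P(n^{-1/2})$. Since $\tilde\theta$ is consistent and $\nabla^2M(\theta)$ is invertible,

$$\tilde\theta-\theta=O_P(h^4)+o_P(n^{-1/2}).$$

This is $o_P(n^{-1/2})$ when $nh^8\to0$. Now apply Theorem 3.1. □

## APPENDIX A: ASSUMPTIONS

**Assumption H1.** $(X,Y)$ has finite moments of all orders. For $u\in\mathbb R$ and $t$ in a neighborhood of $\Theta$, the density $f_t(u)$ is positive, $\log f_t(u)$ and $g(u|t)$ are $C^3$ in $(u,t)$, and $E(Y^2|U_t=u)$ is $C^1$. These functions and the indicated derivatives are bounded in absolute value by $C(1+|u|)^C$.

**Assumption H2.** $M$ has a unique minimizer $\theta$ on $\Theta$. It is an interior point, and $\nabla^2M(\theta)$ is invertible.

**Assumption H3.** $K$ is a symmetric $C^2$ probability density on $\mathbb R$, supported in $[-1,1]$.

**Assumption H4.** For some $\epsilon\in(0,1/6]$ and all large $n$:

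(a) $n^{-1/3+\epsilon}\le h\le n^{-\epsilon}$;

(b) $nhf_t(b_t^Tx)\ge n^\epsilon$ for all $x\in\mathcal A_n$ and $t\in\Theta$;

(c) $P(X\notin\mathcal A_n)\le\pi_n:=n^{-\epsilon}\min(n^{-1/2},h^2)$.

## APPENDIX B: SOME LEMMAS

We use Burkholder's (1973) inequality: martingale differences $d_j$ satisfy $\|\sum_jd_j\|_p\le C_p\|(\sum_jd_j^2)^{1/2}\|_p$ for $1<p<\infty$.

**Lemma B.1.** *Let $\mathcal G$ be a $\sigma$-field.*

(a) *If $\zeta$ is tame and $0\le W\le1$, then $E(\zeta W|\mathcal G)\prec E(W|\mathcal G)+n^{-2}$.*

(b) *Let $z$ range over a set of diameter at most $n^C$ in a fixed Euclidean space. Suppose $V(z)\prec a_n$, with $a_n\ge n^{-C}$ nonrandom. Suppose also that, for one tame $\zeta$, $|V(z)-V(z')|\le\zeta n^C|z-z'|$ whenever $|z-z'|\le1/n$. Then $\sup_z|V(z)|\prec a_n$.*

(c) *Let $T$ be an integrable function of $\mathcal G$ and of at most $n$ observations $\xi_j$ independent of $\mathcal G$. For each $j$, let $T_j$ be such a function that does not involve $\xi_j$. Suppose $T-T_j\prec w(\xi_j)$, where the bounded function $w\ge0$ may depend on $\mathcal G$. Then*

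$$T-E(T|\mathcal G)\prec s:=\Big(n\int w^2dP\Big)^{1/2}+\sup w .$$

**Proof.** (a) Use $|\zeta|W\le n^\eta W+|\zeta|I(|\zeta|>n^\eta)$. The last term is $O(n^{-2})$ in every $L^p$.

(b) Take the maximum over a net of mesh $\min(1/n,a_nn^{-C})$, which has polynomially many points.

(c) Let $\mathcal F_j$ be generated by $\mathcal G$ and the first $j$ observations. Since $E(T_j|\mathcal F_j)=E(T_j|\mathcal F_{j-1})$, the martingale differences of $T$ satisfy

$$d_j=E(T-T_j|\mathcal F_j)-E(T-T_j|\mathcal F_{j-1})\prec w(\xi_j)+\Big(\int w^2dP\Big)^{1/2}.$$

The second term was bounded by the conditional Cauchy–Schwarz inequality. Where $s=0$ there is nothing to prove. Elsewhere $\sum_jd_j^2/s^2\prec1+W$, where $W=\sum_jw(\xi_j)^2/s^2$. Given $\mathcal G$, $W$ is a sum of independent $[0,1]$-valued variables with total mean at most $1$. Hence $E\exp W\le\exp(\mathrm e-1)$, and $W$ is tame. Apply Burkholder's inequality to $d_j/s$. □

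**Lemma B.2.** *Under H1, H3 and H4, the following hold.*

(a) *$n\lambda_i^2\ge1$ and $E\lambda_i^2\prec(nh)^{-1}$. For $i\ne j$, we have $\lambda_i\asymp\lambda_j$ when $I_{ij}=1$, and both $n\lambda_i^2E_iI_{ij}$ and $n\lambda_j^2E_jI_{ij}$ are at most $C$.*

(b) *Suppose $V_l=V(\xi_k,\xi_l)$ satisfies $V_l\prec\lambda_k^2I_{kl}$ for all $l\ne k$, or $V_l\prec\lambda_k^2I_{lk}$ for all $l\ne k$. Then $\sum_{l\ne k}(V_l-E_kV_l)\prec\lambda_k$.*

(c) *$[\kappa_{ij}]_h\prec\lambda_i^2I_{ij}$, $[v_i]_1\prec1$ and $[\Delta_i]_h\prec\lambda_i$.*

(d) *$\beta$ and its first partial derivatives in $(u,t)$ are bounded by $Ch^2(1+|u|)^C$. Its second partial derivatives are bounded by $Ch(1+|u|)^C$.*

(e) *With probability tending to one, $\hat g=\Phi(\hat v)$ on $D$. Also $\sup_D|\Phi(\hat v)-g|\prec n^{-\epsilon/2}$, so that $\sup_{u,t}|\tilde g-g|=o_P(1)$.*

**Proof.** (a) By H1, $f_t(u')\ge f_t(u)/2$ for $|u'-u|\le C^{-1}(1+|u|)^{-C}$. Markov's inequality for $U_t$ then gives $f_t(u)\le C_p(1+|u|)^{-p}$ for every $p$. Hence $n\lambda^2\ge1$, and

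$$E\lambda_i^2\le\int\min\{f_t(u),(nh)^{-1}\}\,du\prec(nh)^{-1}.$$

As $f_t\ge1/n$ on $D$, we also get $\sup_D|u|=O(n^\eta)$ for every $\eta>0$. Since $h\le n^{-\epsilon}$, H1 now gives

$$f_t(u')/f_t(u)\to1\quad\text{uniformly for }(u,t)\in D,\ |u'-u|\le2h.\tag{B.1}$$

A window of half-width $h$ that meets $D$ thus has probability at most $Ch$ times the density at its center. This and (B.1) prove the remaining claims.

(b) Apply Lemma B.1(c) with $\mathcal G=\sigma(\xi_k)$, taking $w$ to be $\lambda_k^2$ times the indicator. By (a), $s\le C\lambda_k$.

(c) The first bound is immediate from H1 and H3. The second follows from H1, (B.1) and the formula

$$v=\int K(z)\frac{f_t(u+hz)}{f_t(u)}\big(\rho(z)\rho(z)^T,\ \rho(z)g(u+hz|t)\big)\,dz.\tag{B.2}$$

For the third, apply (b) to $\kappa_{ij}$ and to $h\nabla\kappa_{ij}$. When $i\ge1$ there is also the term $\kappa_{ii}-v_i/n$, which has $[\,\cdot\,]_h\prec\lambda_i^2$.

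(d) For $(u,t)\in D$, replace $h$ in (B.2) by a variable $h'\in[-h,h]$. By (B.1), the matrix part stays uniformly close to $G_0$, so $\omega=1$. Then $\Phi(v)-g$ is $C^3$ in $(h',u,t)$, with derivatives bounded polynomially in $|u|$. It vanishes at $h'=0$. It is even in $h'$, since the substitution $z\mapsto-z$ leaves the fitted intercept unchanged. Taylor's formula in $h'$ gives the stated bounds for $\Phi(v)-g$. Multiplication by $\chi$ preserves them, because the derivatives of $\chi$ are polynomially bounded uniformly in $n$.

(e) The argument for (b), at a fixed $(u,t)\in D$, gives $\hat v-v\prec n^{-\epsilon/2}$. The derivatives of $\hat v-v$ within distance $1/n$ of $D$ are bounded by $n^C\max_j(1+|\xi_j|)^C$. So Lemma B.1(b) makes the bound uniform on $D$. With probability tending to one, the matrix part of $\hat v$ is then close to $G_0$ throughout $D$, and $\omega=1$ there. The bound on $\Phi(\hat v)-g$ follows from the Lipschitz bounds for $\Phi$ and the proof of (d). □
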